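# THE ALGEBRAIC COST OF GOING BELOW THE BARIOLI–BERMAN BOUND FOR COMPLETELY POSITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

A completely positive matrix $A$ of rank $k\ge2$ has a factorization $A=BB^T$, $B\ge 0$, with at most $k(k+1)/2-1$ columns. Starting from an integer factorization, the linear programming algorithm of Li, Kummert and Frommer reaches this bound, and the column directions of its output involve at most one square root. We determine the worst-case algebraic cost of saving one more column. For every large $k$ we construct a matrix of rank $k$ which has an integer factorization and exactly one factorization with at most $k(k+1)/2-2$ columns. The column directions of the latter generate a number field of degree $k^{(1/2+o(1))k^2}$. A matching upper bound holds for all rational matrices of rank $k$ for which the column can be saved. Moreover, for every irrational real algebraic number $\alpha$ and every large $k$, there is a matrix of rank $k$ with an integer factorization and with cp-rank $k+O_\alpha(1)$, all of whose factorizations below the bound require $\alpha$. Hence, for $k\ge13$, no exact algorithm using arithmetic operations and radicals can guarantee to save a column, even on matrices of cp-rank $k+76$.

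**Keywords:** completely positive matrices, cp-rank, algebraic degree, solvability by radicals, basic feasible solution, induced matchings

## 1. Introduction

By a *factorization* of a real symmetric matrix $A$ we mean an identity $A=BB^T$ in which $B$ is entrywise non-negative and has no zero column. The order of the columns is disregarded. If a factorization exists, $A$ is *completely positive*, and the least number of columns is its *cp-rank*. Throughout, $k$ is the rank of $A$ and $N=k(k+1)/2$.

Barioli and Berman (2003) proved that the largest cp-rank in rank $k\ge2$ is $N-1$. Li, Kummert and Frommer (2004) made the upper bound constructive: a basic feasible solution, one pivot step and an explicit formula turn any factorization into one with at most $N-1$ columns. It is natural to ask whether further steps of this kind can remove more columns whenever the cp-rank permits.

To measure what such steps would have to compute, let $F(B)$ be the field generated by the quotients of non-zero entries in the same column of $B$. We call $[F(B):\mathbb Q]$ the *degree* of the factorization. It ignores the scaling of the columns. For integer input, formula (19) of Li *et al.* (2004) shows that the output of their algorithm has degree at most two.

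Rational matrices in the interior of the completely positive cone have factorizations of degree one (Dutour Sikirić *et al.*, 2017), although that result does not concern shortest factorizations. For non-symmetric non-negative factorization, shortest solutions can require irrational numbers (Chistikov *et al.*, 2017), and they satisfy a universality theorem (Shitov, 2016). The closest quantitative result known to us is due to Wang and Yuan (2026). They give non-negative tensors with a rational decomposition of length $R$ whose shortest decomposition needs a field of degree at least $\lfloor R/2\rfloor!$. None of these results addresses the Barioli–Berman bound.

For large $k$, let $\Delta(k)$ be the least number with the following property: every rational matrix of rank $k$ which has a factorization with at most $N-2$ columns has such a factorization of degree at most $\Delta(k)$. Our main result is

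$$\Delta(k)=k^{(1/2+o(1))k^2}.$$

The lower bound is attained by matrices which have a factorization of degree one with $N-1$ columns. We also show that any real algebraic number of degree $d\ge2$ can be forced at the same threshold, in every rank $k\ge2d+3$, by a matrix whose cp-rank is only $k+2d^2+5d+1$. The examples have order at most $4k^3$. We do not bound the size of their entries, and all statements concern exact factorizations.

As in known constructions of large cp-rank (Bomze *et al.*, 2014; Lavi, 2026), the columns are confined to the zeros of a quadratic form which is non-negative on a cone. We arrange these zeros so that all short factorizations must also annihilate a second form, whose coefficients are irrational. A telescoping product of determinants then lets almost every coefficient contribute a factor $k^{1-o(1)}$ to the degree.

## 2. First Construction Step

Let $k\ge4$. Write $[x]=xx^T$ and

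$$x(s,z)=(1,s,s^2,z^T)^T,\qquad s\in\mathbb R,\ z\in\mathbb R^{k-3}.$$

These points form a *cylinder*, and $s$ is the *label* of $x(s,z)$. They are zeros of $Q(x)=x_1x_3-x_2^2$. Thus the matrices $[x(s,z)]$ lie in

$$H=\{Y=Y^T: Y_{13}=Y_{22}\},\qquad \dim H=N-1.$$

A *cell* is a non-empty set $\{x(s,z):z\in D\}$, where $s$ is a fixed rational number and $D$ is the intersection of a rational affine subspace with a compact rational box. A rational point of the cylinder is a cell. A *representation* of $X$ is an identity $X=\sum_i\mu_i[x_i]$ with all $\mu_i>0$.

**Lemma 1.** *Let $g$ cells with distinct labels be given, and let $X$ be a positive definite matrix with a representation by points of these cells. There is an integer matrix $W$ of rank $k$, with at most $g(4k-11)$ rows, such that the factorizations of $A=WXW^T$ are exactly those with columns $\sqrt{\mu_i}\,Wx_i$, where $X=\sum_i\mu_i[x_i]$ is a representation by points of the cells. The field $F(B)$ is generated by the coordinates of these points.*

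*Proof.* Let $s_1,\dots,s_g$ be the labels. Since $X$ is positive definite, $g\ge3$. First impose the $g$ linear inequalities expressing

$$(x_1,x_2,x_3)=\sum_j\theta_j(1,s_j,s_j^2)\quad\text{for some }\theta_j\ge0. \tag{1}$$

The polytope of the $j$-th cell is given by at most $4k-12$ rational inequalities $a_0+a^Tz\ge0$. For each of them impose

$$a_0x_1+a^T(x_4,\dots,x_k)^T+M(x_3-2s_jx_2+s_j^2x_1)\ge0. \tag{2}$$

On the $i$-th cell the last bracket equals $(s_i-s_j)^2$. Hence all cells satisfy (2) if the integer $M$ is large. After clearing denominators, write the whole system as $Wx\ge0$.

If $Wx\ge0$, then (1) gives

$$Q(x)=\sum_{i<j}\theta_i\theta_j(s_i-s_j)^2\ge0.$$

In the case of equality at most one $\theta_j$ is non-zero. Then (2) shows that $x$ is $\theta_j$ times a point of the $j$-th cell. If all $\theta_j$ vanish, then $x=0$, because the cells are bounded. In particular, $Wx=0$ implies $x=0$, so $W$ has a rational left inverse.

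The columns of any factor $B$ of $A$ lie in the range of $W$. Thus $B=WG$ with $GG^T=X$. The values of $Q$ on the columns of $G$ are non-negative and add up to $X_{13}-X_{22}=0$. Each column is therefore a positive multiple of a point of a cell. The converse is clear. The assertion about $F(B)$ follows from the rational left inverse and the fact that points of cells have first coordinate one. ∎

The next lemma adds a rational representation with $N-1$ terms without creating any shorter representation.

**Lemma 2.** *Let $s_1,\dots,s_m$ be distinct rational numbers, let $L_j\subseteq\mathbb R^{k-3}$ be rational affine subspaces, and let $x_j=x(s_j,u_j)$ with $u_j\in L_j$. Assume that*

(a) *the matrices $[x_j]$ are linearly independent;*

(b) *$X=\sum_j\gamma_j[x_j]$ is rational and positive definite, with all $\gamma_j>0$;*

(c) *the space $S=\operatorname{span}\{[x(s_j,z)]:z\in L_j,\ 1\le j\le m\}$ has dimension at most $m+1$.*

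*Then there are cells $C_j$ with $x_j\in C_j\subseteq x(s_j,L_j)$, and rational points $v_1,\dots,v_{N-1}$ of the cylinder with new distinct labels, such that*

(i) *$X=\sum_i\lambda_i[v_i]$ with positive rational $\lambda_i$;*

(ii) *no representation of $X$ by at most $N-2$ points of $\bigcup_jC_j\cup\{v_1,\dots,v_{N-1}\}$ uses any $v_i$.*

*Proof.* We first show that $X$ is interior, relative to $H$, to the convex cone $\mathcal K$ generated by all $[x(s,z)]$. We use a standard rank one decomposition (Sturm and Zhang, 2003).

Let $Y=GG^T\in H$. The form $t\mapsto Q(Gt)$ has trace zero, so it vanishes on some orthonormal basis: choose a unit zero and continue in its orthogonal complement. Consequently $Y$ is a sum of matrices $[x]$ with $Q(x)=0$. Every zero of $Q$ is a limit of zeros with non-zero first coordinate, and these are multiples of points of the cylinder. So the closure of $\mathcal K$ contains all positive semidefinite matrices in $H$. A convex set and its closure have the same interior, which proves the claim. In particular, the matrices $[x(s,z)]$ span $H$.

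It follows that $X$ is interior to the cone generated by the $[v]$ for some finite set $V$ of points of the cylinder. This remains true under small perturbations of $V$. For $J\subsetneq\{1,\dots,m\}$ put

$$S_J=\operatorname{span}(X,\ [x_j]:j\in J).$$

By (a) and (b), $\dim S_J=|J|+1$. We perturb the points of $V$, one after another, to rational points with new distinct labels and the following property:

(G) If $S'$ is $S$ or one of the $S_J$, then any collection of at most $N-1-\dim S'$ of the matrices $[v]$ is linearly independent modulo $S'$.

This is possible because each new $[v]$ only has to avoid finitely many proper subspaces of $H$, and each of these excludes a proper algebraic subset of the parameters $(s,z)$.

Take a basic feasible solution of $X=\sum_{v\in V}\lambda_v[v]$, $\lambda\ge0$. It is rational and has at most $N-1$ positive entries. By (G) for $S_\emptyset$, it has exactly $N-1$. Keeping only these points gives (i).

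Now intersect each $L_j$ with a rational box of diameter at most $\varepsilon$ containing $u_j$, and let $C_j$ be the resulting cell. We claim that, for small $\varepsilon$, every representation as in (ii) uses all $m$ cells.

Otherwise there are counterexamples along a sequence $\varepsilon\to0$. We may assume that they use a fixed proper set $J$ of cells and a fixed set $I$ of points $v_i$, where $|I|+|J|\le N-2$. The weights add up to $X_{11}$, so a subsequence yields

$$X=\sum_{j\in J}\gamma_j'[x_j]+\sum_{i\in I}\mu_i[v_i].$$

By (G) for $S_J$, all $\mu_i$ vanish. This contradicts (a) and (b), and the claim follows.

Fix such an $\varepsilon$. A representation as in (ii) then uses at most $N-2-m\le N-1-\dim S$ points $v_i$. Their total contribution lies in $S$, so by (G) none is used. ∎

## 3. Second Construction Step

We now describe data from which the hypotheses of Lemma 2 can be produced. A *rigid system* in $\mathbb R^h$ consists of a vector $P=(P_1,\dots,P_r)$ of rational quadratic polynomials with linearly independent quadratic parts, a non-zero vector $\eta\in\mathbb R^r$, and finitely many rational affine subspaces $L_j$ with points $u_j\in L_j$. The following conditions are required.

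(R1) Every polynomial of degree at most two which vanishes at all rational zeros of $P$ is a linear combination of the $P_i$.

(R2) The polynomial $f=\eta^TP$ is non-negative on $L_j$, and $u_j$ is its only zero there.

(R3) The vectors $P(u_j)$ span $\eta^\perp$, and $\sum_jc_jP(u_j)=0$ for some positive numbers $c_j$.

(R4) The matrices $[(1,u_j^T)^T]$ are linearly independent.

The *field of the system* is generated by the coordinates of all $u_j$. By (R3), it contains the quotients of the non-zero entries of $\eta$.

Call a matrix $A$ of rank $k$ *admissible* if its order is at most $4k^3$ and $A=B_0B_0^T$ for a non-negative integer matrix $B_0$ with $N-1$ distinct columns. Merging equal columns gives a factorization of degree one with $N-1$ columns.

**Lemma 3.** *Let a rigid system in $\mathbb R^h$ with field $F$ be given. For every $k\ge h+3$ there is an admissible matrix $A$ of rank $k$ and cp-rank*

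$$m=k+\frac{(h+2)(h+3)}2-2\le N-2.$$

*Up to merging parallel columns, $A$ has exactly one factorization $A=BB^T$ with at most $N-2$ columns, and $F(B)=F$.*

*Proof.* Suppose first that $k=h+3$, so that $m=N-2$. Evaluation at $[x(s,z)]$ identifies the linear functionals on $H$ with the polynomials

$$q_0(z)+sq_1(z)+s^2q_2(z)+as^3+bs^4, \tag{3}$$

where $\deg q_0\le2$ and $q_1,q_2$ are affine.

Let $H_0$ be spanned by the matrices $[x(s,z)]$ for which $s$ is rational and $z$ is a rational zero of $P$. If (3) annihilates $H_0$, then $a=b=0$, and by (R1) each $q_i$ is a combination of $P_1,\dots,P_r$. No non-zero such combination is affine, so $q_1=q_2=0$. Thus $H_0$ is the common kernel of the functionals $P_i$.

Let $H_1\subset H$ be the kernel of $f$. It has dimension $N-2$. Put $x_j=x(j,u_j)$. The matrices $[x_j]$ are independent by (R4), and together with $H_0$ they span $H_1$ by (R3).

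Complete them to a basis of $H_1$ by generators $[x_l']$ of $H_0$. All labels can be taken distinct: if $[x(s,z)]$ lies outside a subspace for one value of $s$, it does so for all but finitely many. By (R3),

$$\sum_jc_j[x_j]+\sum_l[x_l']\in H_0.$$

Since $H_0$ is a rational subspace, it contains a nearby rational matrix $X$ whose coordinates in our basis are all positive. This matrix is positive definite. Otherwise the basis points would lie in a hyperplane of $\mathbb R^k$, giving $\dim H_1\le N-k<N-2$.

Attach the subspace $L_j$ to $x_j$ and a one-point subspace to each $x_l'$. The hypotheses of Lemma 2 hold, with (c) following from $\dim H=m+1$.

If $k>h+3$, pad these data with zeros. For each additional coordinate add a point $x(s,(z_0,e_i))$ with a new rational label, where $z_0$ is a rational zero of $P$ and $e_i$ is the corresponding unit vector. Attach a one-point subspace to it and add its rank one matrix to $X$. Each addition increases both $m$ and $\dim S$ by one, and the hypotheses of Lemma 2 again hold. The final value of $m$ is the one stated.

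Apply Lemma 2, and then Lemma 1 to the resulting $m+N-1\le k^2+k-3$ cells. The order of $A$ is at most $(k^2+k-3)(4k-11)\le4k^3$. Multiplying $A$ by a common denominator of the $\lambda_i$ and repeating the columns $Wv_i$ makes $A$ admissible.

A factorization with at most $N-2$ columns gives a representation of $X$ by points of $C_1,\dots,C_m$. The polynomial $f$, read in the first $h$ coordinates of $z$, is non-negative on these cells, and its functional vanishes at $X$. By (R2), only the $m$ distinguished points can occur. Their rank one matrices are independent, so each occurs with its prescribed positive total weight. This proves uniqueness and the value of the cp-rank. Finally, $F(B)=F$ by Lemma 1. ∎

## 4. Lower Bounds on the Degree

We first force a single prescribed number, using a system of fixed size. The system which gives the largest degree is constructed afterwards.

**Theorem 1.** *Let $\alpha$ be a real algebraic number of degree $d\ge2$, and let $k\ge2d+3$. There is an admissible matrix of rank $k$ and cp-rank $k+2d^2+5d+1$ such that $F(B)=\mathbb Q(\alpha)$ for every factorization with at most $N-2$ columns.*

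*Proof.* We need a rational $d\times d$ matrix $T$ for which $\alpha$ is a simple eigenvalue with positive right and left eigenvectors $c$ and $\eta$.

The companion matrix $T_0$ of $\alpha$ has right and left eigenvectors $c_0,\eta_0$ with $\eta_0^Tc_0=d$. Let $\mathbf 1$ be the all-ones vector. Choose an invertible real matrix $G$ which maps $c_0$ to $\mathbf 1$ and $\eta_0^\perp$ onto $\mathbf 1^\perp$. Then $Gc_0=\mathbf 1$ and $\eta_0^TG^{-1}=\mathbf 1^T$. Both vectors stay positive when $G$ is replaced by a nearby rational matrix, and we take $T=GT_0G^{-1}$.

In $\mathbb R^{2d}$, with coordinates $(w,w')$, put $P_i=w_i^2-w_i'$. Under the substitution $w_i'=w_i^2$, the only monomials of degree at most two which coincide are the pairs $w_i'$, $w_i^2$. This proves (R1). For $1\le j\le d$ let

$$L_j=\{(te_j,\ (2tT-T^2)e_j):t\in\mathbb R\},$$

and let $u_j$ be the point with $t=\alpha$. On $L_j$ we have

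$$P=(tI-T)^2e_j,\qquad \eta^TP=\eta_j(t-\alpha)^2, \tag{4}$$

which gives (R2).

The vectors $P(u_j)$ are the columns of $(\alpha I-T)^2$. This matrix has rank $d-1$ and annihilates $c$, so (R3) holds. The monomial $w_j^2$ is non-zero at $u_j$ and zero at the other points, so (R4) holds. The field of the system is $\mathbb Q(\alpha)$, and Lemma 3 applies with $h=2d$. ∎

**Corollary 1.** *For every $k\ge13$ there is an admissible matrix of rank $k$ and cp-rank $k+76$ for which every factorization with entries expressible by radicals has at least $N-1$ columns.*

*Proof.* Take for $\alpha$ the real root of $t^5-t-1$, whose Galois group is $S_5$. ∎

A much larger degree requires two further ingredients. The first is a rational map of large degree built from positive definite matrices. Given integers $1\le q<p$ and $\lambda\ge2$, put $a_i=(1,i,\dots,i^{q-1})^T$ and

$$M_j(y)=\lambda\sum_{i=1}^{j}y_i[a_i]+\sum_{i=j+1}^{p}y_i[a_i],\qquad D_j(y)=\det M_j(y)\qquad(0\le j\le p).$$

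For $1\le j\le p$ define

$$\rho_j(y)=y_j\,a_j^TM_{j-1}(y)^{-1}a_j.$$

The rank one update formula gives $D_j/D_{j-1}=1+(\lambda-1)\rho_j$. Since $M_p=\lambda M_0$,

$$\prod_{j=1}^p\bigl(1+(\lambda-1)\rho_j(y)\bigr)=\lambda^q. \tag{5}$$

This is a multiplicative version of the trace identity behind the theorem of Foster (1949) on electrical networks.

**Lemma 4.** *For every $p\ge3$ there are $q$ and $\lambda$ such that the map*

$$\psi:(y_1,\dots,y_{p-1})\mapsto(\rho_1(y),\dots,\rho_{p-1}(y)),\qquad y_p=1,$$

*is dominant and its generic complex fibre has at least $(p-2)!$ points.*

*Proof.* Write $y^I=\prod_{i\in I}y_i$ for subsets $I\subset\{1,\dots,p\}$ of size $q$. Let $\mathcal X$ be the projective closure of the set of points $(y^I)_I$ with $y\in(\mathbb C^*)^p$ and $y_p=1$. This parametrization is injective, because each $y_i/y_p$ is a quotient of two coordinates.

By Kouchnirenko's theorem (see Sturmfels, 1996, Thm. 4.16), the degree of $\mathcal X$ is $(p-1)!$ times the volume of the convex hull of the exponent vectors. That hull is

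$$\{\omega\in[0,1]^{p-1}:q-1\le\textstyle\sum_i\omega_i\le q\}.$$

For $q=1,\dots,p-1$ these sets cover the unit cube. We can therefore choose $q$ with $\deg\mathcal X\ge(p-2)!$.

By the Cauchy–Binet formula, $D_0=\sum_Id_Iy^I$, where the $d_I\ge1$ are squares of Vandermonde determinants. Choose $\lambda$ with $\lambda^{1/p}\ge2\sum_Id_I$. Let $y^{(j)}$ be obtained from $y$ by multiplying its first $j$ coordinates by $\lambda$. Then $D_j(y)=D_0(y^{(j)})$ is a linear form in the $y^I$.

Let $\theta_j$ be the $q$-th largest modulus of a coordinate of $y^{(j)}$. As $\theta_p=\lambda\theta_0$, some $j\ge1$ satisfies $\theta_j\ge\lambda^{1/p}\theta_{j-1}$. Only one coordinate changes in that step, so the $(q+1)$-st largest modulus in $y^{(j)}$ is at most $\theta_{j-1}$. Hence one monomial $(y^{(j)})^I$ exceeds all the others in modulus by a factor of at least $\lambda^{1/p}$. It follows that

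$$\max_{0\le j\le p}|D_j(y)|\ge\tfrac12\max_I|y^I|.$$

This inequality extends to $\mathcal X$ by continuity. Since $D_p=\lambda^qD_0$, the linear forms $D_0,\dots,D_{p-1}$ have no common zero on $\mathcal X$. They therefore define a finite projection of $\mathcal X$ onto $\mathbb P^{p-1}$ of degree $\deg\mathcal X$. It differs from $\psi$ by a birational change of coordinates in the target. ∎

The second ingredient allows many copies of this map to share the same coordinates. A matching in a graph is *induced* if no other edge joins two of its vertices. The following construction is due to Alon, Moitra and Sudakov (2013). We include a proof of the version needed here.

**Lemma 5.** *Fix $0<\varepsilon<1$ and let $p=\lfloor\nu^{1-\varepsilon}\rfloor$. As $\nu\to\infty$, there is a graph on $\nu$ vertices containing $(1-o(1))\nu^2/(2p)$ edge-disjoint induced matchings with $p$ edges each.*

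*Proof.* Fix an integer $C\ge2$ with $\log_C24<\varepsilon$, and put $d=\lceil\log_C\nu\rceil$. Take any $\nu$ points of $\{1,\dots,C\}^d$ as vertices. Let $\mu$ be the mean of $\|x-y\|^2$ for two independent uniform points of the whole grid. Join distinct vertices $x,y$ if $|\,\|x-y\|^2-\mu|\le d$. The variance is at most $dC^4$, so by Chebyshev's inequality at most $C^{2d+4}/d=o(\nu^2)$ edges are missing.

Sort the edges $xy$ into at most $(2C)^d$ classes according to $x+y$. Each class is a matching. Say that two edges of a class conflict if another edge joins them. If $xy$ and $x'y'$ are in one class and $x$ is adjacent to $x'$, the parallelogram law gives

$$\|x-y'\|^2=\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2-\|x-x'\|^2\le2d.$$

There are at most $4^d(\sum_{i\in\mathbb Z}2^{-i^2})^d\le12^d$ integer vectors of squared length at most $2d$. Thus an edge has fewer than $2\cdot12^d$ conflicts.

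Greedy colouring splits all the edges into at most $2(24C)^d=O(\nu^{1+\log_C24})$ induced matchings. Cutting these into pieces of size $p$ leaves $o(\nu^2)$ edges unused. ∎

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $k$ there is an admissible matrix of rank $k$ and cp-rank $N-2$ which has exactly one factorization with $N-2$ columns, and this factorization has degree at least*

$$k^{(1/2-\varepsilon)k^2}.$$

*Proof.* We may assume $\varepsilon<1/2$. Apply Lemma 5 with $\nu=k-5$, obtaining $b=(1-o(1))k^2/(2p)$ matchings. Add two vertices joined by an isolated edge $e_0$. The $k-3$ vertices index the coordinates of $z$.

In the matching numbered $\beta$, mark one edge and call the others $e_{\beta1},\dots,e_{\beta,p-1}$. Put $e_{\beta p}=e_0$ for every $\beta$, and let $E$ be the set of all $e_{\beta i}$. For $e=\{v,v'\}\in E$ define

$$P_e(z)=z_vz_{v'}.$$

The zeros of $P$ include all coordinate axes, and all coordinate planes whose pair of indices is not in $E$. This gives (R1).

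*Choice of $\eta$.* Take $q,\lambda,\psi$ from Lemma 4, and let $\Psi$ be the product of $b$ copies of $\psi$, in variables $\mathbf y$. The extension $\mathbb Q(\mathbf y)/\mathbb Q(\Psi(\mathbf y))$ has finite degree

$$\delta\ge((p-2)!)^b.$$

Choose a rational linear form $\ell(\mathbf y)$ which is a primitive element. Let $R(\tau,t)$ be its minimal polynomial with denominators cleared, so that $R(\Psi(\mathbf y),\ell(\mathbf y))=0$.

As $\Psi$ is dominant, it is a diffeomorphism on some non-empty open subset of the positive orthant. By Hilbert's irreducibility theorem, the rational points $\tau$ at which $R(\tau,t)$ remains irreducible of degree $\delta$ are dense in the real topology (Lang, 1983, Ch. 9). Choose one in the image of that open set, and let $\mathbf y^*$ be its preimage there. Then $\ell(\mathbf y^*)$ has degree $\delta$ over $\mathbb Q$.

Let $y^\beta\in\mathbb R^p$ be the $\beta$-th block of $\mathbf y^*$, completed by $y_p^\beta=1$. Define $\eta\in\mathbb R^E$ by $\eta_{e_{\beta i}}=y_i^\beta$. The numbers $\tau_{\beta j}=\rho_j(y^\beta)$ are positive. They are rational for $j<p$ by construction, and for $j=p$ by (5).

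*Choice of the subspaces.* Fix $\beta$ and $1\le j\le p$. Put

$$\kappa_i=\lambda\quad(i<j),\qquad \kappa_j=1-1/\tau_{\beta j},\qquad \kappa_i=1\quad(i>j).$$

For $t\in\mathbb R^q$ with $a_j^Tt=1$, assign the values $a_i^Tt$ and $\kappa_ia_i^Tt$ to the two ends of $e_{\beta i}$, for $1\le i\le p$. Assign the value one to both ends of the marked edge of this matching, and zero to all other vertices. This parametrizes a rational affine subspace $L_{\beta j}$.

The matching is induced, so every $P_e$ belonging to another matching vanishes on $L_{\beta j}$. Therefore $\eta^TP$ restricts to $f_j(t;y^\beta)$, where

$$f_j(t;y)=t^TM_{j-1}(y)t-\frac{y_j}{\tau_{\beta j}}.$$

For $y>0$ this function is strictly convex in $t$, and

$$\min_{a_j^Tt=1}f_j(t;y)=\frac{y_j}{\rho_j(y)}-\frac{y_j}{\tau_{\beta j}}. \tag{6}$$

At $y=y^\beta$ the minimum is zero. Let $t_j$ be the minimizer and $u_{\beta j}$ the corresponding point of $L_{\beta j}$. Then (R2) holds.

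*Verification of (R3) and (R4).* The function $y\mapsto f_j(t_j;y)$ is linear, with coefficient vector

$$n_j=\bigl(P_{e_{\beta i}}(u_{\beta j})\bigr)_{i=1}^p.$$

It majorizes (6), with equality at $y^\beta$. The two gradients there must agree, so

$$n_j=-\frac{y_j^\beta}{\tau_{\beta j}^2}\,\nabla\rho_j(y^\beta). \tag{7}$$

Logarithmic differentiation of (5) now gives $\sum_jc_{\beta j}n_j=0$ with all $c_{\beta j}>0$.

Since $\psi$ is regular at the chosen point, (7) also shows that $n_1,\dots,n_{p-1}$ are independent even after their last coordinates are deleted. Different matchings have disjoint sets of remaining coordinates. Hence the vectors $P(u_{\beta j})$ span a space of dimension at least $b(p-1)=|E|-1$. They lie in $\eta^\perp$, and (R3) follows.

Suppose that $\sum_{\beta,j}\mu_{\beta j}[(1,u_{\beta j}^T)^T]=0$. The entries indexed by $e_{\beta1},\dots,e_{\beta,p-1}$ show that $(\mu_{\beta j})_j$ is a multiple of $(c_{\beta j})_j$. The entry indexed by the marked edge gives $\sum_j\mu_{\beta j}=0$, again because the matchings are induced. So all $\mu_{\beta j}$ vanish, which proves (R4).

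*The degree.* Apply Lemma 3 with $h=k-3$. Since $\eta_{e_0}=1$, the field of the system contains all coordinates of $\mathbf y^*$. Its degree is at least $\delta$, and

$$\log\delta\ge b\log\bigl((p-2)!\bigr)=\Bigl(\frac{1-\varepsilon}2-o(1)\Bigr)k^2\log k.$$

For large $k$ this exceeds $(1/2-\varepsilon)k^2\log k$. ∎

## 5. Upper Bound on the Degree

It remains to show that the constant $1/2$ cannot be increased. We use the critical point method for systems with few quadratic equations (Grigoriev and Pasechnik, 2005; see also Nie and Ranestad, 2009), keeping track of the constant in the exponent.

**Theorem 3.** *If a rational matrix $A$ of rank $k\ge1$ has a factorization with at most $m$ columns, then it has one with at most $m$ columns whose entries all lie in a number field of degree at most $(2e(k+1))^N$.*

*Proof.* We may assume $m\le N$, since the cp-rank is at most $N$. Write $A=WXW^T$, where the columns of $W$ are a rational basis of the range of $A$, and $X$ is rational and positive definite. Allowing zero columns, the factors are the matrices $WG$ with

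$$G\in\mathbb R^{k\times m},\qquad WG\ge0,\qquad GG^T=X.$$

Choose a face of the rational polyhedral cone $\{G:WG\ge0\}$ which contains a solution and has least dimension. The solutions in this face form a compact set $Z$ in its relative interior. Introduce rational coordinates $z\in\mathbb R^\nu$ on the span of the face, where $\nu\le kN$. The matrix equation becomes $N$ rational quadratic equations $q_i(z)=0$. Put $\varphi=\sum_iq_i^2$.

Take a compact neighbourhood $U$ of $Z$ inside the face. For $a\in\mathbb R^\nu$, let $z(a)$ minimize $\varphi(z)-a^Tz$ on $U$. As $a\to0$, all cluster points of $z(a)$ lie in $Z$. For small $a$ the minimizer is therefore interior, and $\nabla\varphi(z(a))=a$. Thus the polynomial map $\nabla\varphi$ is dominant.

Its generic complex fibre is finite and is described by

$$\mu_i=q_i(z)\quad(1\le i\le N),\qquad 2\sum_i\mu_i\nabla q_i(z)=a.$$

In $(z,\mu)$ these are $N$ equations of bidegree at most $(2,1)$ and $\nu$ equations of bidegree at most $(1,1)$. By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $\sigma^\nu\tau^N$ in $(2\sigma+\tau)^N(\sigma+\tau)^\nu$. Hence

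$$[\mathbb Q(z):\mathbb Q(\nabla\varphi)]\le2^N\binom{\nu+N}{N}\le(2e(k+1))^N=:\Lambda.$$

Let $a$ run through the vectors $(e^{-i},e^{-i^2},\dots,e^{-i^\nu})$, $i\to\infty$, and pass to a subsequence on which $z(a)\to z^*\in Z$. For any rational linear form $\ell$ there is a non-zero rational polynomial

$$R(a,t)=\sum_\omega a^\omega R_\omega(t),\qquad\deg R_\omega\le\Lambda,$$

such that $R(\nabla\varphi(z),\ell(z))=0$ identically.

Along our sequence, the quotient of two distinct monomials $a^\omega$ tends to zero or infinity. Divide $R(a,\ell(z(a)))=0$ by the dominant monomial among those with $R_\omega\ne0$, and pass to the limit. We obtain $R_\omega(\ell(z^*))=0$ for a non-zero $R_\omega$.

Thus every rational linear form in $z^*$ is algebraic of degree at most $\Lambda$. By the primitive element theorem, $[\mathbb Q(z^*):\mathbb Q]\le\Lambda$. ∎

**Corollary 2.** *We have $\Delta(k)=k^{(1/2+o(1))k^2}$. The same formula gives the worst case, over rational completely positive matrices of rank $k$, of the least degree of a shortest factorization.*

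*Proof.* Theorem 2 gives both lower bounds, and Theorem 3 gives both upper bounds. ∎

## 6. Illustrative Example

We display the rigid system behind Corollary 1. Let $\alpha=1.1673\ldots$ be the real root of $t^5-t-1$. Here the companion matrix already has positive eigenvectors:

$$T=\begin{bmatrix}0&1&0&0&0\\0&0&1&0&0\\0&0&0&1&0\\0&0&0&0&1\\1&1&0&0&0\end{bmatrix},\qquad c=\begin{bmatrix}1\\ \alpha\\ \alpha^2\\ \alpha^3\\ \alpha^4\end{bmatrix},\qquad \eta=\begin{bmatrix}\alpha^{-1}\\ \alpha^3\\ \alpha^2\\ \alpha\\ 1\end{bmatrix}.$$

The first of the five lines is $w=(t,0,0,0,0)$, $w'=(0,0,0,-1,2t)$. On it,

$$P=(t^2,0,0,1,-2t)^T,\qquad \eta^TP=\alpha^{-1}t^2+\alpha-2t=\alpha^{-1}(t-\alpha)^2,$$

in agreement with (4).

For $k=13$, Lemma 3 adds 84 rational points to the five irrational ones. The resulting matrix has cp-rank 89, while a factorization by radicals needs 90 columns.

For $k=100$ the cp-rank is 176. Given the integer factor, the algorithm of Li, Kummert and Frommer returns 5049 columns. Every factorization with 5048 or fewer columns has $F(B)=\mathbb Q(\alpha)$, so no computation by radicals does better.
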